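# Logarithmic worst-case accuracy of the variational Bayesian iteration for mixing weights under sparse Dirichlet priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the local convergence theorem for variational Bayes in exponential family models with missing values can be made uniform. The test case is a mixture of $K$ known densities with a symmetric Dirichlet($a$) prior on the weights. For fixed $a<1/2$, large sample size $n$ and $3\le K\le\sqrt n$, the variational iteration, started from equal weights and run indefinitely, has worst-case squared Hellinger risk of exact order $\log K/\log n$. For fixed $a\ge1/2$ the risk is $O(K\log n/n)$, as it is for the exact posterior. For $a<1/2$ and $K=3$ the order remains $1/\log n$ when the start lies within any fixed distance of the true natural parameter. Moreover, for $a<1/2$ and a class of fixed three-component models with true weights $(1-2n^{-\gamma},n^{-\gamma},n^{-\gamma})$, $\gamma<1/2$, we find the critical value of $\gamma$ above which the iteration discards a true component.

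## 1 INTRODUCTION

Variational Bayes estimators for incomplete-data models are computed by alternately updating the distributions of the parameters and of the missing values; see for example Beal (2003). Wang and Titterington (2004) defined the estimator as the limit of this iteration. For exponential family models they argued that it converges to the true parameter, provided that the start is close enough and the sample large enough. Wang and Titterington (2005) treated the mixing weights of known densities in more detail. Neither proviso was quantified, and our aim is to find out how restrictive they are.

Later work has followed two main lines. Bhattacharya, Pati and Yang (2023) and Caprio, Corenflos and Power (2026) give conditions under which the iteration contracts, locally or globally. Pati, Bhattacharya and Yang (2018) and Chérief-Abdellatif and Alquier (2018) obtain nearly parametric rates for global optimisers of variational objectives. In the latter direction, Zhong, Mukherjee and Sen (2025) show that the mean-field optimum for latent Dirichlet allocation with one document, which is the model studied here, is accurate in normalised Kullback-Leibler divergence whenever $K=o(n)$.

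It has long been known that variational Bayes prunes mixture components (MacKay (2001)), and Asuncion et al. (2009) point out that its update subtracts roughly $1/2$ from each count. For overfitted mixtures with $p$ unknown parameters per component, the global optimum changes its behaviour when the Dirichlet parameter crosses $(p+1)/2$; see Watanabe and Watanabe (2006), Wang and Yang (2024) and Pham, Le and Ho (2026). The value $1/2$ below corresponds to $p=0$ and is not itself new. Failures of iterative fitting are also known when the components have to be learned, for EM (Jin et al. (2016)) and for variational inference (Ghorbani, Javadi and Montanari (2018)). In our model, by contrast, the log-likelihood is concave in the weights, EM converges globally, and the variational optimum is accurate.

In this paper we show that for $a<1/2$ the iteration can nevertheless require exponentially large samples, and we prove a matching upper bound. From equal starting weights, with $3\le K\le\sqrt n$, its worst-case squared Hellinger risk is of order $\log K/\log n$. For $K=3$, no neighbourhood of the true parameter with a radius independent of the model improves this order. The least favourable components depend on $n$, so we also study fixed three-component models, where the loss is polynomial. For unit-variance normal components with means $0$, $1$ and $2$, the iteration from any fixed start can lose a component of weight $n^{-0.22}$. The cause throughout is that the path of the iteration takes the weight of a true component very near zero, from where EM recovers and variational Bayes does not. We know of no earlier determination of these rates.

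## 2 MIXTURES OF KNOWN DENSITIES AND VARIATIONAL APPROXIMATIONS

Let $f_1,\dots,f_K$ be known densities with respect to a common $\sigma$-finite measure. A weight vector $w$ has positive entries with sum 1, and $p_w=\sum_kw_kf_k$. The label $x\in\{1,\dots,K\}$ is missing, $y$ is observed, and

$$p(x,y|\theta)=w_xf_x(y)=f_x(y)\exp\Big\{\sum_{k<K}\theta_k1(x=k)-\psi(\theta)\Big\},\tag{1}$$

where $\theta_k=\log(w_k/w_K)$ and $\psi(\theta)=\log(1+\sum_{k<K}e^{\theta_k})$. The conjugate prior with density proportional to $\exp\{a\sum_k\theta_k-Ka\psi(\theta)\}$ gives $w$ the Dirichlet$(a,\dots,a)$ distribution, denoted by $\Pi$. This is a model of the form considered by Wang and Titterington (2004). If the $f_k$ are linearly independent, it is identifiable and has nonsingular Fisher information at every $\theta$.

The data $y_1,\dots,y_n$ are a random sample from $p^*=p_{w^*}$. A factorised approximation consists of a distribution $q$ for the weights and probabilities $r_{ik}$ for the events $x_i=k$. Its negative free energy is

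$$F(r,q)=\sum_{i,k}r_{ik}\{\log f_k(y_i)+\mathbb E_q\log w_k-\log r_{ik}\}-\mathrm{KL}(q\|\Pi).\tag{2}$$

The algorithm alternates two exact maximisations.

(i) For fixed $q$, let $w(q)$ be the weight vector with natural parameter $\mathbb E_q\theta$, so that $w_k(q)\propto\exp(\mathbb E_q\log w_k)$. The best $r$ is $r(w(q))$, where $r_{ik}(w)=w_kf_k(y_i)/p_w(y_i)$. The corresponding counts are

$$s_k(w)=\sum_ir_{ik}(w)=nw_kg_k(w),\qquad g_k(w)=\frac1n\sum_i\frac{f_k(y_i)}{p_w(y_i)}.\tag{3}$$

(ii) For fixed $r$ with counts $s_k$, the best $q$ is Dirichlet$(s_1+a,\dots,s_K+a)$.

Write $\Psi$ for the digamma function, $v(s)=\exp\Psi(s+a)$ and $s_k^{(t)}=s_k(w^{(t)})$. Iteration (9) of Wang and Titterington (2004) then becomes

$$w_k^{(t+1)}=\frac{v(s_k^{(t)})}{V_t},\qquad V_t=\sum_jv(s_j^{(t)}).\tag{4}$$

Replacing $v(s)$ by $s$ gives the EM algorithm.

We use the standard facts that $e^{\Psi(x)}$ is increasing, that $x-1/2<e^{\Psi(x)}<x$ for $x>0$, and that $e^{\Psi(x)}-x\to-1/2$ as $x\to\infty$. Thus $V_t\le n+Ka$ always, and $v(s)>s$ if $a\ge1/2$. If $a<1/2$ then

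$$|v(s)-s|\le\tfrac12,\qquad|V_t-n|\le\tfrac K2,\tag{5}$$

and, with $d=(1-2a)/4$, there is a constant $S=S(a)\ge2$ such that

$$v(s)\le\max(s,S)-d\qquad\text{for all }s\ge0.\tag{6}$$

Indeed, the limit gives (6) for $s\ge S$ when $S$ is large, and monotonicity gives it for $s<S$.

## 3 THE ITERATIVE ALGORITHM AND ITS WORST-CASE ERROR

We measure error by the squared Hellinger distance, and we also need the log-likelihood deficit:

$$h^2(w)=\int(\sqrt{p_w}-\sqrt{p^*})^2,\qquad G(w)=\frac1n\sum_i\log\frac{p^*(y_i)}{p_w(y_i)}.$$

Upper bounds are stated for $\limsup_t$ and lower bounds for all $t$, so convergence of (4) need not be assumed. By Lemma 1 in Appendix A, for fixed $a>0$ and $2\le K\le n$,

$$\limsup_{t\to\infty}h^2(w^{(t)})\le2\inf_tG(w^{(t)})+Z_n,\tag{7}$$

where $Z_n\ge0$ and $\mathbb EZ_n\le C(a)K\log n/n$. The main result is as follows.

**Theorem 1.** *Let $0<a<1/2$. There are positive constants $c$, $C$ and $n_0$, depending only on $a$, such that the following hold for $n\ge n_0$, $3\le K\le\sqrt n$ and $w^{(0)}=(1/K,\dots,1/K)$.*

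*(i) For all $f_1,\dots,f_K$ and all $w^*$,*

$$\mathbb E\limsup_{t\to\infty}h^2(w^{(t)})\le C\,\frac{\log K}{\log n}.$$

*(ii) There are linearly independent mass functions $f_1,\dots,f_K$ on $K$ points and a weight vector $w^*$ such that, with probability at least $1-e^{-\sqrt n}$,*

$$h^2(w^{(t)})\ge c\,\frac{\log K}{\log n}\qquad\text{for every }t\ge0.$$

*On the same event this lower bound holds for all starting values outside a fixed subset of the simplex of relative volume at most $\exp\{-(K-2)/\sqrt K\}$.*

*Proof.* (i) We begin with an inequality valid for every $a>0$ and every start. Put $\pi_k=s_k(w^*)/n$ and $D_t=\mathrm{KL}(\pi\|w^{(t)})$. Terms multiplied by a vanishing $\pi_k$ are taken to be zero. When $\pi_k>0$ we can write

$$g_k(w)=\frac{\pi_k}{w_k^*}\sum_i\frac{r_{ik}(w^*)}{n\pi_k}\,\frac{p^*(y_i)}{p_w(y_i)}.$$

Jensen's inequality, applied for each $k$, gives

$$\sum_k\pi_k\log g_k(w)\ge\mathrm{KL}(\pi\|w^*)+G(w)\ge G(w).$$

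This is the type of inequality used by Csiszár and Tusnády (1984) to prove convergence of EM. Substituting (3) and (4), we obtain

$$D_{t+1}\le D_t-G(w^{(t)})+e_t,\qquad e_t=\sum_k\pi_k\log\frac{s_k^{(t)}}{v(s_k^{(t)})}+\frac{Ka}n.\tag{8}$$

We now bound $e_t$ by a small multiple of $D_{t+1}$. Since $\mathrm{KL}(\pi\|w)$ is the sum of the nonnegative terms $\pi_k\log(\pi_k/w_k)-\pi_k+w_k$, every set $J$ of indices satisfies

$$\sum_{k\in J}\pi_k\{\log(\pi_k/w_k)-1\}\le\mathrm{KL}(\pi\|w).\tag{9}$$

Let $B=\log\{1+1/(2v(0))\}$. By (5), and because $V_t\ge n/2$,

$$\log\frac{s_k^{(t)}}{v(s_k^{(t)})}\le\log\Big\{1+\frac1{2v(s_k^{(t)})}\Big\}\le\min\Big\{B,\frac1{nw_k^{(t+1)}}\Big\}.$$

The indices with $\pi_k\le n^{1/4}w_k^{(t+1)}$ contribute at most $Kn^{-3/4}\le n^{-1/4}$ to $e_t$. By (9), the others have total $\pi$-mass at most $8D_{t+1}/\log n$ once $\log n\ge8$. Put $b=8B/\log n$, which is less than 1 for large $n$. Then

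$$(1-b)D_{t+1}\le D_t-\{G(w^{(t)})-2n^{-1/4}\}.$$

Multiplying by $(1-b)^t$ and summing, we find that

$$\inf_tG(w^{(t)})\le bD_0+2n^{-1/4}.$$

Each $\pi_k$ is an average of $n$ independent variables in $[0,1]$ with mean $w_k^*$, so $\mathrm{Var}\,\pi_k\le w_k^*/n$. Bounding the divergence by $\chi^2$ gives $\mathbb E\,\mathrm{KL}(\pi\|w^*)\le K/n$. For a nonrandom start it follows that $\mathbb ED_0\le\mathrm{KL}(w^*\|w^{(0)})+K/n$, and (7) yields

$$\mathbb E\limsup_{t\to\infty}h^2(w^{(t)})\le C\Big\{\frac{\mathrm{KL}(w^*\|w^{(0)})}{\log n}+n^{-1/4}\Big\}.\tag{10}$$

For equal starting weights the divergence is at most $\log K$, which proves (i).

(ii) We construct a slightly more general example, which will be used again. Put $\eta=d/(4S)\le1/32$. Fix $\kappa\in(0,\eta/8]$, let $u_+=1-\eta-8\kappa$, and take any $u_-\in[n^{-1/2},u_+e^{-\kappa}]$. Define

$$L=\log\frac{u_+}{u_-},\qquad T=\Big\lceil\frac{\log n}\kappa\Big\rceil,\qquad\varepsilon=\frac L{7T}.$$

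Below, $n$ is large in terms of $a$ and $\kappa$ only. Since $\kappa\le L\le\frac12\log n$, we have

$$\frac Kn\le n^{-1/2}\le\frac{\kappa L}{14\log n}\le\varepsilon\le\frac\kappa{14}.$$

With $1_j$ denoting the unit mass at $j\in\{1,\dots,K\}$, let

$$\begin{aligned}
f_1&=(1-2\varepsilon)1_1+\varepsilon1_2+\varepsilon1_3,\\
f_2&=\tfrac12 1_2+\tfrac12 1_3,\\
f_3&=(1-3\varepsilon)1_1+\varepsilon1_2+2\varepsilon1_3,\\
f_k&=(1-4\varepsilon)1_1+\varepsilon1_2+2\varepsilon1_3+\varepsilon1_k,\qquad4\le k\le K.
\end{aligned}$$

These are linearly independent. In a vanishing combination, the points $k\ge4$ eliminate $f_4,\dots,f_K$, the difference between the values at 3 and 2 eliminates $f_3$, and the point 1 eliminates $f_1$.

Write $u=w_1/(1-w_2)$. The true value has $w_2^*=\kappa\varepsilon$, $u^*=1-\eta$ and $w_3^*=\dots=w_K^*$. The components $f_3,\dots,f_K$ put too much mass on the point 3, which depresses $w_2$, and they are so close to $f_1$ that the iteration is slow to discount them.

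For every $w$,

$$\begin{aligned}
p_w(2)&=\varepsilon(1-w_2)+w_2/2\ \ge\varepsilon,\\
p_w(3)&=\varepsilon(1-w_2)(2-u)+w_2/2\ \ge\varepsilon(2-u).
\end{aligned}\tag{11}$$

In particular,

$$\varepsilon(1+3\kappa/8)\le p^*(2)\le\varepsilon(1+\kappa/2),\qquad p^*(3)\le\varepsilon(1+\eta+\kappa/2).\tag{12}$$

Let $\hat p$ be the empirical mass function. By Hoeffding's inequality the event

$$\hat p(2)\le\varepsilon(1+\kappa),\qquad\hat p(3)\le\varepsilon(1+\eta+\kappa)$$

has probability at least $1-2\exp(-n\kappa^2\varepsilon^2/2)\ge1-e^{-\sqrt n}$. The rest of the argument is deterministic on this event. Since $2g_2(w)=\hat p(2)/p_w(2)+\hat p(3)/p_w(3)$ and $(1+\eta+\kappa)/(1+\eta+8\kappa)\le1-5\kappa$, (11) gives

$$g_2(w)\le1+\eta\quad\text{for all }w,\qquad g_2(w)\le1-2\kappa\quad\text{if }u\le u_+.\tag{13}$$

Take any start with $u^{(0)}\le u_-$. We first show that $u^{(t)}\le u_+$ for $t\le T$. For $k\ne2$ we have $f_1\le(1+4\varepsilon)f_k$ pointwise, and hence $g_1\le(1+4\varepsilon)g_k$. Therefore $N=\sum_{k\ne2}s_k$ satisfies $s_1/N\le(1+4\varepsilon)u$. Also $N\ge n/2$, because $s_2\le n\{\hat p(2)+\hat p(3)\}$. By (5),

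$$u^{(t+1)}\le\frac{s_1^{(t)}+1/2}{N^{(t)}-K/2}\le\frac{(1+4\varepsilon)u^{(t)}+1/n}{1-K/n}.$$

Now $1/n\le\varepsilon u_-$, $K/n\le\varepsilon$ and $(1+5\varepsilon)/(1-\varepsilon)\le e^{7\varepsilon}$. Induction gives $u^{(t)}\le u_-e^{7\varepsilon t}$, which is at most $u_+$ for $t\le T$.

Next we follow the count of the second component, which obeys

$$s_2^{(t)}=v(s_2^{(t-1)})\,\frac n{V_{t-1}}\,g_2(w^{(t)}).\tag{14}$$

Here $n/V_{t-1}\le1+K/n\le1+\kappa$. For $1\le t\le T$, (6) and (13) give $s_2^{(t)}\le(1-\kappa)\max(s_2^{(t-1)},S)$. Hence

$$s_2^{(T)}\le\max\{n(1-\kappa)^T,S\}=S.$$

The count cannot recover, because $s_2^{(t-1)}\le S$ implies

$$s_2^{(t)}\le(S-d)(1+\eta)^2\le(S-d)(1+d/S)\le S.$$

Thus $w_2^{(t)}\le2S/n$ for all $t>T$.

Finally we bound the error. For $t\le T$, (11) gives $p_{w^{(t)}}(3)\ge\varepsilon(1+\eta+8\kappa)$. For $t>T$ it gives $p_{w^{(t)}}(2)\le\varepsilon+S/n\le\varepsilon(1+\kappa/8)$. By (12), in either case the fitted and true masses of one point lie on opposite sides of a subinterval of $[0,5\varepsilon/4]$ of length $\kappa\varepsilon/4$. Consequently

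$$h^2(w^{(t)})\ge\frac{(\kappa\varepsilon/4)^2}{5\varepsilon}\ge\frac{\kappa^3L}{1120\log n}\qquad\text{for every }t\ge0.\tag{15}$$

To obtain (ii), take $\kappa=\eta/8$ and $u_-=K^{-1/2}$. Since $u_+\ge15/16$, we have $L\ge\frac13\log K\ge\kappa$. Equal weights have $u=1/(K-1)\le u_-$. Under the uniform distribution on the simplex $u$ is Beta$(1,K-2)$, so the set $\{u>u_-\}$ has relative volume $(1-K^{-1/2})^{K-2}\le\exp\{-(K-2)/\sqrt K\}$. $\square$

Within the range of the theorem, the sample size needed to guarantee a small risk $\Delta$ is therefore $K^{\Theta(1/\Delta)}$. If $K=\lfloor n^\beta\rfloor$ with $0<\beta\le1/2$, the error in the example stays bounded away from zero. In that case, with probability tending to 1, neither a stopping rule nor polynomially many uniformly random restarts will help.

A good starting value might be expected to remove the difficulty. The next theorem shows that no fixed radius suffices.

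**Theorem 2.** *Let $0<a<1/2$, $K=3$ and $R>0$. There are positive constants $c$, $C$ and $n_0$, depending only on $a$ and $R$, such that the following hold for $n\ge n_0$.*

*(i) For all components, all $\theta^*$ and every nonrandom start with $\|\theta^{(0)}-\theta^*\|\le R$, we have $\mathbb E\limsup_th^2(w^{(t)})\le C/\log n$.*

*(ii) There are linearly independent mass functions on three points, a value $\theta^*$ and such a start for which $\inf_th^2(w^{(t)})\ge c/\log n$ with probability at least $1-e^{-\sqrt n}$.*

*Proof.* Since $\log(w_k^*/w_k^{(0)})\le2R$ for every $k$, (i) follows from (10).

For (ii), use the preceding example with $u_-=u_+e^{-\kappa}$, and start from $w_2^{(0)}=w_2^*$ and $u^{(0)}=u_-$. The natural parameters are

$$\theta_1=\log\frac u{1-u},\qquad\theta_2=\log\frac{w_2}{1-w_2}-\log(1-u).$$

Thus $\theta^{(0)}-\theta^*$ depends only on $\eta$ and $\kappa$, and it tends to zero with $\kappa$. Choose $\kappa$ so that its norm is at most $R$, and apply (15) with $L=\kappa$. $\square$

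For comparison, we record that the loss is due to the iteration with $a<1/2$. The last two assertions below are of a known kind; see Ghosal, Ghosh and van der Vaart (2000) and Pati, Bhattacharya and Yang (2018).

**Proposition 1.** *Fix $a>0$ and let $2\le K\le n$. For all components and all $w^*$, each of the following has expectation at most $C(a)K\log n/n$:*

*(i) $\limsup_th^2(w^{(t)})$, from any start, provided that $a\ge1/2$;*

*(ii) $h^2(w(q))$, where $(r,q)$ is a global maximiser of $F$;*

*(iii) the mean of $h^2(w)$ under the exact posterior.*

*Proof.* If $a\ge1/2$ then $e_t\le Ka/n$ in (8). Since $D_t\ge0$, summation gives $\inf_tG(w^{(t)})\le Ka/n$, and (7) proves (i). Parts (ii) and (iii) follow from Lemma 1(b) and (c). $\square$

**Remark 1.** *The lower bounds use only (5) and (6). Since $v$ increases with $a$, they hold uniformly over $0<a\le a_0<1/2$, and so cover the common choice $a=1/K$. They also concern the variational posterior itself: after step $T$ its mean for $w_2$ is at most $(S+1)/n$, whereas $w_2^*=\kappa\varepsilon$.*

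**Remark 2.** *For fixed linearly independent components, a fixed $w^*$ and a fixed start, (10) implies consistency, in agreement with the pointwise conclusion of Wang and Titterington (2004). The slow motion in our example does conflict with the contraction constant $1/2$ in their proof. That constant comes from their equation (14), whose left side is $n$ times a covariance of the variational posterior and tends to an entry of $[D^2\psi]^{-1}$, without the factor $1/2$. With this correction their limiting Jacobian is the EM rate matrix of Dempster, Laird and Rubin (1977). None of our proofs uses their theorem.*

## 4 THE CRITICAL WEIGHT IN A FIXED MODEL

We now fix the components and the start, and let only the true weights vary with $n$. Let $f_1,f_2,f_3$ be linearly independent, with $f_1>0$. Put $z_k=f_k/f_1-1$ and $I_{jk}=\int z_jz_kf_1$ for $j,k=2,3$, so that $(I_{jk})$ is the Fisher information at the vertex $(1,0,0)$. We assume that

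$$\int(z_2^4+z_3^4)f_1<\infty,\qquad\rho=\frac{I_{23}}{I_{33}}>1.\tag{16}$$

**Theorem 3.** *Assume (16). Fix $0<a<1/2$, $0<\gamma<1/2$ and the starting value, and let $w^*=(1-2\delta,\delta,\delta)$ with $\delta=n^{-\gamma}$.*

*(i) If $\gamma>1/(1+\rho)$ then, with probability tending to 1, $w_2^{(t)}\le2S/n$ for all sufficiently large $t$.*

*(ii) If $\gamma<1/(1+\rho)$ then $\delta^{-1}\limsup_t\|w^{(t)}-w^*\|\to0$ in probability.*

*Proof.* Write

$$\xi=w_2+w_3,\qquad\sigma_k=I_{k2}w_2+I_{k3}w_3,\qquad\sigma=\sigma_3.$$

The Cauchy-Schwarz inequality gives $I_{22}\ge\rho I_{23}$, so

$$I_{33}\xi\le\sigma\le I_{23}\xi,\qquad\rho\sigma\le\sigma_2\le\rho\sigma+I_{22}w_2.\tag{17}$$

Choose $1<\rho_1<\rho<\rho_2<\rho_3$, with $\gamma(1+\rho_1)>1$ in case (i) and $\gamma(1+\rho_3)<1$ in case (ii). Then choose $\tau\in(0,1/4)$ with

$$\rho-3\tau\ge\rho_1(1+4\tau),\qquad\rho+5\tau\le\rho_2(1-3\tau).$$

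In what follows $n$ is large, and we work on the intersection of finitely many events whose probabilities tend to 1. By Lemma 2 in Appendix B, there are constants $C_1>0$ and $0<\xi_0\le1/4$ such that

$$|g_k(w)-1+\sigma_k|\le C_1\delta+\tau\sigma\qquad(k=2,3,\ \ \xi\le\xi_0).\tag{18}$$

We take $\xi_0$ so small that in this region $g_2,g_3\ge1/2$, and $1-\lambda\sigma\ge e^{-(\lambda+\tau)\sigma}\ge1/2$ for $0\le\lambda\le\rho+1$. Let $w'$ denote the iterate that follows $w$. By (5),

$$|w_k'-w_kg_k(w)|\le3/n,\qquad n/V_t\le1+3/n.\tag{19}$$

*Entry into the region.* By (17) and (18), $g_k\le1+C_1\delta-I_{33}\xi/2$ for $k=2,3$ when $\xi\le\xi_0$. Thus

$$\xi'\le\xi(1+C_1\delta-I_{33}\xi/2)+6/n.$$

This is at most $\xi_0$ if $\xi\le\xi_0/2$, and at most $\xi$ if $\xi_0/2\le\xi\le\xi_0$. The region $\{\xi\le\xi_0\}$ is therefore invariant. By Lemma 2(b) there are constants $t_0$ and $C_0\ge1$ such that $\xi\le\xi_0$ and $w_2\le C_0w_3^{\rho_1}$ at time $t_0$.

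*The descent.* Put $M=C_1/(\tau I_{33})$, and let $t_1$ be the first $t\ge t_0$ at which $\xi<M\delta$. For $t_0\le t<t_1$ the right side of (18) is at most $2\tau\sigma$. We claim that

$$w_2\le\max(C_0w_3^{\rho_1},\,2S/n)\qquad(t_0\le t\le t_1).\tag{20}$$

Suppose that (20) holds at some $t<t_1$. Then $w_3\ge\xi/(1+C_0)\ge c_1\delta$, where $c_1=M/(1+C_0)$. Since $n\delta^2\to\infty$, we have $3/n\le\tau w_3\sigma$. Hence (18) and (19) give

$$e^{-(1+4\tau)\sigma}\le w_3'/w_3\le e^{-(1-3\tau)\sigma}.\tag{21}$$

They also give

$$g_2\,n/V_t\le e^{-(\rho-3\tau)\sigma}\le(w_3'/w_3)^{\rho_1}\le1.$$

By (6), $w_2'\le\max(w_2g_2n/V_t,\,2S/n)$, so (20) holds at time $t+1$. This proves the claim. Moreover $t_1$ is finite, since before $t_1$ the weight $w_3$ decreases geometrically by (21) and remains above $c_1\delta$.

*Case (i).* By (20) and $n\delta^{1+\rho_1}\to0$,

$$s_2^{(t_1)}\le2nw_2^{(t_1)}\le\max\{2C_0n(M\delta)^{\rho_1},4S\}=o(1/\delta).$$

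Put $m_t=\max(s_2^{(t)},S)$. If $t\ge t_1$ and $m_t\le d/(4C_1\delta)$, then (6), (14), (18) and (19) give

$$s_2^{(t+1)}\le(m_t-d)(1+2C_1\delta)\le m_t-d/2.$$

The condition holds at $t_1$, so by induction $m_{t+1}\le\max(m_t-d/2,S)$ for all $t\ge t_1$. Eventually $s_2^{(t)}\le S$, and (i) follows.

*Case (ii).* We first prove a lower bound to complement (20). For $t_0\le t<t_1$, (21) gives $1/w_3'\ge1/w_3+I_{33}/4$, so $w_3^{(t)}\le4/\{I_{33}(t-t_0)\}$ when $t>t_0$. In the same range (20) gives

$$w_2/w_3\le\max\{C_0w_3^{\rho_1-1},\,2S/(c_1n\delta)\}.$$

Hence there is a constant $t_2>t_0$ such that $I_{22}w_2\le\tau\sigma$ for $t_2\le t<t_1$. By Lemma 2(b) we may assume that $t_1>t_2$ and that $w_2^{(t_2)}\ge c_0$ for a constant $c_0>0$.

Suppose that $w_2\ge c_0w_3^{\rho_2}$ at some time in $[t_2,t_1)$. Then $3/n\le\tau w_2\sigma$, because $n\delta^{1+\rho_2}\to\infty$. It follows from (17)-(19) and (21) that

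$$w_2'/w_2\ge1-(\rho+4\tau)\sigma\ge e^{-(\rho+5\tau)\sigma}\ge(w_3'/w_3)^{\rho_2}.$$

By induction, at time $t_1$ we have

$$w_1\ge1-M\delta,\qquad w_2\ge c_0(c_1\delta/2)^{\rho_2},\qquad w_3\ge c_1\delta/2.$$

We finish by using (8). Since $\mathrm{Var}\,\pi_k\le\delta/n$, we have $\pi_k/\delta\to1$ in probability for $k=2,3$. Therefore

$$D_{t_1}\le\{\rho_2-1+o_P(1)\}\,\delta\log(1/\delta).$$

Suppose that $t\ge t_1$ and $D_t\le D_{t_1}$. Then (9) gives $\pi_k/w_k^{(t)}\le\delta^{1-\rho_3}$ for $k=2,3$, and the same bound is immediate for $k=1$. In the invariant region $s_k\ge nw_k/2$ for every $k$; for $k=1$ this follows from $s_1=n-s_2-s_3\ge n(1-2\xi)$. All the counts are thus at least $n\delta^{\rho_3}/4\ge1$. By (5), $\log\{s/v(s)\}\le1/s$ for $s\ge1$, and so

$$e_t\le\sum_k\frac{2\pi_k}{nw_k^{(t)}}+\frac{3a}n\le\beta_n,\qquad\text{where }\beta_n=\frac{8\delta^{1-\rho_3}}n=o(\delta^2).$$

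If $G(w^{(t)})\ge2\beta_n$ for all $t\ge t_1$, then by (8) and induction $D_t$ decreases by at least $\beta_n$ at every such step. This contradicts $D_t\ge0$. Hence $\inf_tG(w^{(t)})<2\beta_n$, and (7) gives $\limsup_th^2(w^{(t)})=o_P(\delta^2)$. By linear independence, $\|w-w^*\|\le C\int|p_w-p^*|\le2Ch(w)$, which proves (ii). $\square$

**Remark 3.** *Let $f_1$, $f_3$ and $f_2$ be unit-variance normal densities with means $0<\mu_3<\mu_2$ respectively. Then $I_{jk}=e^{\mu_j\mu_k}-1$, so (16) always holds. For means $0$, $1$ and $2$ we get $\rho=1+e$, and the critical exponent is $1/(2+e)\approx0.212$. As $\mu_3\downarrow0$ with $\mu_2$ fixed, the critical exponent tends to zero. By Proposition 1, the exact posterior mean has error $O_P(\sqrt{\log n/n})$ in each of these models. The threshold refers to the stated sequence of true values, and we do not claim that this sequence is the least favourable one.*

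## Appendix A

Here we establish the likelihood bounds used in Section 3. The prior-mass and bracketing arguments are standard (Ghosal, Ghosh and van der Vaart (2000); Wong and Shen (1995)). We include them to show that the constants do not depend on the components.

**Lemma 1.** *Let $a>0$ and $2\le K\le n$. There is a constant $C(a)$ such that, with $\Lambda=C(a)K\log n$, the following hold.*

*(a) $G(w^{(t')})\le G(w^{(t)})+\Lambda/n$ whenever $t'>t$.*

*(b) $G(w(q))\le\Lambda/n$ at any global maximiser of $F$, and the posterior mean of $G$ is at most $\Lambda/n$.*

*(c) There is a random variable $Z\ge0$, with $\mathbb EZ\le4K(1+\log n)/n$, such that $h^2(w)\le2G(w)+Z$ for all $w$.*

Parts (a) and (c) give (7), with $Z_n=Z+2\Lambda/n$.

*Proof.* Let $A_w$ be the image of the simplex under the map $\omega\mapsto(1-1/n)w+\omega/n$. If $a\ge1$, this map multiplies the prior density by at least $n^{-K(a-1)}$ and volumes by $n^{-(K-1)}$, so $\Pi(A_w)\ge n^{-Ka}$. If $a<1$, the prior density is at least $\Gamma(Ka)/\Gamma(a)^K\ge a^K/2$, and $A_w$ has volume $n^{-(K-1)}/(K-1)!\ge n^{-2K}$. In both cases $\Pi(A_w)\ge4e^{-\Lambda}$ for a suitable $C(a)$.

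Let $q_w$ be $\Pi$ conditioned on $A_w$, and put $\ell(w)=\sum_i\log p_w(y_i)$. Since $(1-1/n)^n\ge1/4$, (2) gives

$$F(r(w),q_w)\ge\ell(w)-\Lambda.\tag{22}$$

On the other hand $\sum_k\exp(\mathbb E_q\log w_k)\le1$, so for all $r$ and $q$,

$$F(r,q)\le\sum_i\log\sum_kf_k(y_i)\exp(\mathbb E_q\log w_k)\le\ell(w(q)).\tag{23}$$

The sequence $F_t=\max_qF(r(w^{(t)}),q)$ is nondecreasing, since it results from alternating maximisation. By (22) and (23), $\ell(w^{(t)})-\Lambda\le F_t\le\ell(w^{(t+1)})$, and (a) follows.

Taking $w=w^*$ in (22) and using (23) proves the first part of (b). The exact posterior maximises $\mathbb E_q\ell-\mathrm{KL}(q\|\Pi)$, whose value at $q_{w^*}$ is at least $\ell(w^*)-\Lambda$. This proves the second part.

For (c), extend $p_w$, $h^2$ and $G$ by the same formulae to vectors $\nu\in\{1/n,2/n,\dots,1\}^K$ with $\sum_k\nu_k\le1+K/n$. There are at most $n^K$ of these, and each satisfies

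$$\mathbb Ee^{-nG(\nu)/2}=\Big(\int\sqrt{p_\nu p^*}\Big)^n\le\exp\{K/2-nh^2(\nu)/2\}.$$

Put $Z_0=n\max_\nu\{h^2(\nu)-G(\nu)\}$. Then $\mathbb Ee^{Z_0/2}\le n^Ke^{K/2}$, and Jensen's inequality gives $\mathbb EZ_0\le2K\log n+K$.

Given $w$, let $\nu_k=\lceil nw_k\rceil/n$. Since $p_\nu\ge p_w$, we have $G(\nu)\le G(w)$ and $\int(\sqrt{p_\nu}-\sqrt{p_w})^2\le K/n$. Hence

$$h^2(w)\le2h^2(\nu)+2K/n\le2G(w)+Z,\qquad Z=2(Z_0+K)/n.$$

Taking $w=w^*$ shows that $Z\ge0$. $\square$

## Appendix B

This appendix supplies the two approximations needed in Section 4.

**Lemma 2.** *Under the assumptions of Theorem 3 the following hold.*

*(a) There is a constant $C_1>0$ such that, for each $\tau>0$ and each sufficiently small $\xi_0>0$, with probability tending to 1, (18) holds for all $w$ with $\xi\le\xi_0$.*

*(b) There is a nonrandom sequence of positive weight vectors $\bar w^{(t)}$, tending to $(1,0,0)$, such that $w^{(t)}\to\bar w^{(t)}$ in probability for each fixed $t$.*

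*Proof.* Write $P_n$ for the sample average. A draw from $p^*$ can be obtained from a draw from $f_1$ by replacing it, with probability $2\delta$, by a draw from $(f_2+f_3)/2$. If $H$ is integrable under all three components, these replacements change $P_nH$ by $O(\delta)$ in expected absolute value. Therefore

$$P_nH\to\int Hf_1\quad\text{in probability.}\tag{24}$$

By (16), this applies to $z_jz_k$ and to $H_0=(1+|z_2|+|z_3|)^3$.

(a) Put $\zeta=w_2z_2+w_3z_3$, so that $p_w=f_1(1+\zeta)$ and $\zeta\ge-\xi$. We have the identity

$$g_k(w)=P_n\frac{1+z_k}{1+\zeta}=1+P_n(z_k-\zeta)-P_n(z_k\zeta)+P_n\frac{(1+z_k)\zeta^2}{1+\zeta}.$$

Under $p^*$, $z_k$ has mean $\delta(I_{k2}+I_{k3})$ and bounded variance. Since $n\delta^2\to\infty$, there is a constant $C_1$ such that, with probability tending to 1, $|P_n(z_k-\zeta)|\le C_1\delta$ for all $w$.

By (24), $|P_n(z_k\zeta)-\sigma_k|\le o_P(1)\,\xi$ uniformly in $w$. For $\xi\le1/2$ the last term of the identity lies between $0$ and $2\xi^2P_nH_0$. If $\xi_0$ is small, then with probability tending to 1 these two errors total at most $\tau I_{33}\xi\le\tau\sigma$ throughout $\{\xi\le\xi_0\}$. This proves (a).

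(b) Let $\bar w^{(0)}=w^{(0)}$, and define the population EM sequence

$$\bar w_k^{(t+1)}=\bar w_k^{(t)}\int f_kf_1/p_{\bar w^{(t)}}.$$

Its entries are positive. The functions $w_kf_k(y)/p_w(y)$ take values in $[0,1]$ and are continuous at each positive $w$, uniformly in $y$. Convergence in probability for each fixed $t$ therefore follows by induction from (5) and (24).

Finally, $\bar w_1^{(t+1)}=\bar w_1^{(t)}(1+\chi_t)$, where

$$\chi_t=\int\frac{(f_1-p_{\bar w^{(t)}})^2}{p_{\bar w^{(t)}}}\ge\Big(\int|f_1-p_{\bar w^{(t)}}|\Big)^2.$$

Since $\bar w_1^{(t)}\le1$, we must have $\chi_t\to0$. Linear independence then gives $\bar w^{(t)}\to(1,0,0)$. $\square$
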